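# Shallow Sigmoidal Neural Networks with Unbounded Weights: A polynomial bound on zeros and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a neural network with one hidden layer of $N$ hyperbolic tangent or logistic neurons can vanish along a line when its weights are unrestricted. The known bounds are exponential in $N$. We prove a polynomial bound. For one input, this settles the problem, left open by Bianchini and Scarselli (2014), of whether the decision regions of shallow tanh networks have polynomial topological complexity. The proof reverses the coefficient matching by which fixed neurons reproduce polynomials, and uses a sieve to exclude cancellations between neurons of different slopes. Applications include an exponential depth separation in one dimension with no assumption on the weights, and identification from arbitrary samples.

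## 1 Introduction

One hidden layer of sigmoidal neurons suffices to approximate any continuous function on a compact set [3]. Architectures must therefore be compared at a given size, and a basic measure for this comparison is the number of times that a network can change its decision.

Khovanskii (1991) [10] bounded the number of solutions of equations built from exponentials, and Karpinski and Macintyre (1997) [8] applied his theory to sigmoidal networks. Bianchini and Scarselli (2014) [1] proved that the Betti numbers of decision regions can grow exponentially with depth, but only polynomially with the width of a shallow arctangent network. For tanh, their upper bound contains the factor $2^{N(N-1)/2}$, so it does not distinguish shallow from deep networks. Telgarsky (2016) [17] derived depth separations from oscillation counts for semialgebraic activations. Kalai, Moitra and Valiant (2010) [7] gave a linear bound for sums of Gaussians, using the heat equation. Recently, Lezeau and Lotz (2026) [13] improved the Khovanskii-type bounds for logistic networks with rational internal weights. Their estimates depend on the size of these weights after clearing denominators.

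For arbitrary weights, the question has remained open even with one input. Let $Z(N)$ be the largest number of distinct real zeros of a nonzero function

$$f(x)=a_0+\sum_{j=1}^N a_j\tanh(w_jx+\beta_j).\tag{1}$$

Clearing denominators and applying Descartes' rule gives $Z(N)\le 2^N-1$. To the best of our knowledge, no subexponential bound was known.

Our starting point is the construction of Fabiani (2024) [4] for random projection neural networks; see also Rolnick and Tegmark (2018) [15]. There, the activation is replaced by a polynomial and coefficients are matched through a Vandermonde-type system, so that $N$ fixed neurons imitate a polynomial of degree $N$. This suggests measuring nearby neurons by the coefficients they produce, since their weights may be enormous. It also suggests a converse: every network should behave, piecewise, like an elementary function of degree polynomial in $N$. We use this idea, but no statement of [4].

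The obstacle is cancellation. For example,

$$\sum_{j=0}^{N-1}2^j\tanh(2^jx)=2^N\coth(2^Nx)-\coth x,$$

so well-separated neurons can imitate a different function with doubly exponential accuracy. We must show that such phenomena cannot hide rapid oscillations.

### 1.1 Main contributions

We prove that $Z(N)\le CN^{20000}$ for an absolute constant $C$. We have not optimized the exponent.

The central step is a non-cancellation estimate. At every point, some derivative of polynomial order is bounded below in terms of the matched coefficients. Truncated expansions then have small *relative* error, and zeros can be counted.

The bound extends to logistic, softplus and SiLU activations, and holds along every line in any input dimension.

### 1.2 Outline

Section 2 fixes notation and tools. Section 3 estimates the size of a network. Section 4 presents the main result, whose hardest case is treated in Section 5. Section 6 gives applications, and Section 7 discusses limitations.

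## 2 Preliminaries on sigmoidal networks

### 2.1 Poles and harmonics

For $c\in\mathbb R$ and $s>0$, let

$$\phi_{c,s}(z)=\frac\pi s\coth\frac{\pi(c-z)}s=\sum_{n\in\mathbb Z}\frac1{c+ins-z},$$

with symmetric summation. Since $\tanh y=2\coth2y-\coth y$, after at most doubling $N$ we can write every nonconstant network (1) as

$$f=a_0+\sum_{j=1}^N r_j\phi_{c_j,s_j},\tag{2}$$

with distinct pairs $(c_j,s_j)$ and real $r_j\ne0$. We call these terms neurons too.

For real $x$ different from the centers $c_j$, set

$$b_j=\frac{|c_j-x|}{s_j},\qquad \alpha_j=\operatorname{sign}(c_j-x)\frac{2\pi}{s_j},\qquad y_j=e^{\alpha_j(x-c_j)}=e^{-2\pi b_j}.$$

Then $\phi_{c_j,s_j}(x)=\alpha_j/2+\alpha_j\sum_{m\ge1}y_j^m$. For $t\ge2$, the Taylor coefficient $F(t)=f^{(t-1)}(x)/(t-1)!$ thus has an expansion in *poles* and one in *harmonics*:

$$F(t)=\sum_j\sum_{n\in\mathbb Z}r_j(c_j-x+ins_j)^{-t}=\frac1{(t-1)!}\sum_j\sum_{m\ge1}\frac{r_jy_j^m}{m}(m\alpha_j)^t.\tag{3}$$

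Throughout, $C$ denotes absolute constants, $q_0$ is sufficiently large relative to them, and

$$q=\max(N,q_0),\qquad k=q^{2000},\qquad P=q^{100},\qquad \nu=3q^{101},\qquad B=q^{103}.$$

In particular, $k^{CN}\le e^{q^2}$. Coefficients are considered at integers $t\in[k,2k]$.

### 2.2 Matching coefficients

The next three lemmas are proved in Appendix A. The second follows Turán's power-sum method [18]. The third uses bounds on Schur polynomials, as in [9].

**Lemma 2.1 (Matching).** *Let $H$ be holomorphic with $|H|\le1$ on $|\xi|\le r$. At any $N$ points of modulus at most $r/4$, it agrees with a polynomial $\sum_{a<N}h_a\xi^a$ with $|h_a|\le2(2/r)^a$. The same holds on a bidisc, with $a,a'<N$ and $|h_{aa'}|\le4(2/r)^{a+a'}$.*

**Lemma 2.2 (Isolation).** *Consider $n$ complex nodes $w_i$, a set of indices $J$, a point $w_0\neq0$ and $0<\epsilon\le1/2$. Suppose that the nodes in $J$ satisfy $|w_i/w_0-1|\le1/2$ and are at distance at least $2\epsilon|w_0|$ from the others. If $H$ is holomorphic with $|H|\le1$ within distance $\epsilon|w_0|$ of the nodes in $J$, then for all coefficients $a_i$,*

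$$\Big|\sum_{i\in J}a_iH(w_i)\Big|\le(C/\epsilon)^{2n}\max_{0\le l<n}\Big|\sum_{i=1}^na_i(w_i/w_0)^l\Big|.$$

**Lemma 2.3 (Extrapolation).** *Let $E(m)=\sum_{j\le N}a_jy_j^m$ with $0<y_j\le y$. For positive integers $p_1<\dots<p_N<m$,*

$$|E(m)|\le m^{N^2}\sum_i y^{m-p_i}|E(p_i)|.$$

We also use four known facts.

- **(F1)** If $g$ is a linear combination of $N$ real exponentials, then $|g'(x)|\le(2N/h)\max_{[x-h,x+h]}|g|$ [2]. The case of complex coefficients follows by rotating and taking real parts.
- **(F2)** For large $X$ and $X^{2/3}\le Y\le X$, the interval $[X,X+Y]$ contains at least $Y/(2\log X)$ primes [6].
- **(F3)** A positive integer $d$ has at most $Cd^{1/4}$ divisors.
- **(F4)** A nonzero sum of $n$ real exponentials, with real polynomial coefficients of degree at most $d$, has fewer than $n(d+1)$ real zeros [14].

## 3 The size of a network

### 3.1 Clusters of neurons

The *$\delta$-components* of a finite set are obtained by joining points at distance at most $\delta$.

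Take $\delta=k^{-3}$. Partition the neurons by the $\delta$-components of the numbers $\log s_j$, and choose a representative spacing $s$ in each component. Partition each component further by the $\delta$-components of the numbers $c_j/s$. The resulting sets $\mathcal C$ are the *clusters*. Each has a spacing $s_\mathcal C=s$ and a representative center $c_\mathcal C$. Neurons in different clusters satisfy

$$|c_j-c_{j'}|+|s_j-s_{j'}|\ge\delta s_j/2.\tag{4}$$

Let $D_\mathcal C$ be the complex bidisc of radius $k^{-2}s_\mathcal C$ about $(c_\mathcal C,s_\mathcal C)$. Define

$$\|\mathcal C\|=\sup\Big\{\Big|\sum_{j\in\mathcal C}r_jH(c_j,s_j)\Big|:\ H\text{ holomorphic and }|H|\le1\text{ on }D_\mathcal C\Big\}>0.$$

With $\xi_j=(c_j-c_\mathcal C)/s_\mathcal C$ and $\eta_j=s_j/s_\mathcal C-1$, Lemma 2.1 gives

$$\|\mathcal C\|\le k^{CN}\max_{a,a'<N}\Big|\sum_{j\in\mathcal C}r_j\xi_j^a\eta_j^{a'}\Big|.\tag{5}$$

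Now fix $x$ and translate it to $0$. Choose $L_1\in[q^{1044},2q^{1044}]$ and $L_2\in[q^{1956},2q^{1956}]$ such that

$$|\log(b_j/L_i)|\ge q^{-2}\quad\text{for all }j\text{ and }i=1,2.\tag{6}$$

This is possible because $N\le q$. A neuron is *active* if $b_j<L_1$, *saturated* if $b_j>L_2$, and *intermediate* otherwise. Denote these sets by $\mathcal A,\mathcal S,\mathcal M$ and their contributions to $F$ by $F_\mathcal A,F_\mathcal S,F_\mathcal M$. By (6), no cluster is split.

Write $z_{j,n}=c_j+ins_j$, and likewise $z_{\mathcal C,n}$. If $n\ne0$, or if $\mathcal C$ is intermediate, then $|c+ins|^{-t}\le C|z_{\mathcal C,n}|^{-t}$ on $D_\mathcal C$. Summing over $n$ gives

$$|F_\mathcal M(t)|\le kV_\mathcal M(t),\qquad V_\mathcal M(t):=\max_{\mathcal C\subset\mathcal M}\|\mathcal C\|\,|c_\mathcal C|^{-t}.\tag{7}$$

Empty maxima are zero.

### 3.2 Envelopes of power sums

Let $R(t)=\sum_i a_iw_i^t$ have at most $\nu$ nodes, all nonzero. Its *bunches* are the $k^{-5}$-components of the nodes for the distance $|\log(w/w')|$. For a bunch $J$ with representative node $w_J$, let $\|J\|$ be the supremum of $|\sum_{i\in J}a_iH(w_i)|$ over holomorphic $H$ bounded by $1$ on $|w/w_J-1|\le1/k$.

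The *envelope* of $R$ is $V(t)=\max_J\|J\||w_J|^t$. The definition and Lemma 2.2, applied to the coefficients $a_i(w_i/w_J)^t$, give

$$|R(t)|\le C\nu V(t),\qquad \|J\|\le e^{q^{102}}\max_{0\le l<\nu}|R(t+l)|\,|w_J|^{-t-l}.\tag{8}$$

Unless $V=0$, the function $\log V$ is convex with at most $\nu$ affine pieces. Applying (8) within one piece yields:

**(T)** Any $\nu^2$ consecutive integers in $[k,2k]$ include a $t$ with $|R(t)|\ge e^{-q^{102}}V(t)$.

### 3.3 Active neurons

Let $V_\mathcal A$ be the envelope of

$$R_\mathcal A(t)=\sum_{j\in\mathcal A}\sum_{|n|\le P}r_jz_{j,n}^{-t}.$$

**Lemma 3.1.** *We have $|F_\mathcal A-R_\mathcal A|\le e^{-q^{111}}V_\mathcal A$. Every active cluster satisfies $\|\mathcal C\|s_\mathcal C^{-t}\le k^{3k}V_\mathcal A(t)$.*

*Proof.* Fix $\mathcal C$. Call a prime $p\in(P/2,3P/4]$ blocked if $|z_{j,p}-z_{j',n}|\le\delta s_j/4$ for some $j\in\mathcal C$ and some pole of $R_\mathcal A$ with $(j',n)\notin\mathcal C\times\{p\}$.

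In that case $n\ge1$, and (4) gives $n\ne p$. Since $n<2p$, the fraction $p/n$ is reduced. It lies within $\delta\ll P^{-2}$ of $s_{j'}/s_j$, so $(j,j')$ determines $p$. Hence at most $N^2$ primes are blocked.

For an unblocked prime, the nodes $1/z_{j,p}$ with $j\in\mathcal C$ form a union of bunches. Put $\rho=|c_\mathcal C+\frac34iPs_\mathcal C|$. Taking $H(w)=((1/w-z_{\mathcal C,p})/s_\mathcal C)^d$ gives

$$\Big|\sum_{j\in\mathcal C}r_j(\xi_j+ip\eta_j)^d\Big|\le CN\rho^tV_\mathcal A(t),\qquad d\le2N-2.$$

The sum is a polynomial in $p$ whose coefficients are the mixed moments, up to binomial factors and powers of $i$. Lagrange interpolation at $2N-1$ unblocked primes, followed by (5), gives

$$\|\mathcal C\|\rho^{-t}\le k^{CN}V_\mathcal A(t).$$

This proves the second assertion. For $|n|>P$ we have $|z_{\mathcal C,n}|^2/\rho^2\ge1+n^2/(5L_1^2)$. The omitted poles therefore contribute at most $k^{CN}\exp(-kP^2/(CL_1^2))V_\mathcal A$, and $kP^2/L_1^2\ge q^{112}/4$. ∎

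### 3.4 Saturated neurons

Let $(t-1)!\,V_\mathcal S(t)$ be the envelope of

$$R_\mathcal S(t)=\sum_{j\in\mathcal S}\sum_{m\le P}\frac{r_jy_j^m}m(m\alpha_j)^t,$$

and put

$$E_m(t)=\frac1{(t-1)!}\sum_{j\in\mathcal S}r_j\alpha_j^ty_j^m.$$

The bunches $\Gamma$ of the slopes $\alpha_j$, $j\in\mathcal S$, are called *classes*. Every bunch of $R_\mathcal S$ is a union of *groups* $(\Gamma,m)=\{m\alpha_j:j\in\Gamma\}$. For a representative slope $\alpha_\Gamma$, set

$$\|\Gamma,m\|=\max_{a<N}\Big|\sum_{j\in\Gamma}r_jy_j^m(\alpha_j/\alpha_\Gamma-1)^a\Big|.$$

By Lemma 2.1,

$$\Big|\sum_{j\in\Gamma}r_jy_j^m\alpha_j^t\Big|\le k^{CN}\|\Gamma,m\|\,|\alpha_\Gamma|^t.\tag{9}$$

**Lemma 3.2.** *We have $|F_\mathcal S-R_\mathcal S/(t-1)!|\le e^{-k}V_\mathcal S$, and $|E_m|\le V_\mathcal S$ for $m>P$. If $\mathcal S\neq\emptyset$, then $V_\mathcal S>0$.*

*Proof.* Let $p\in(P/2,3P/4]$ be prime. If $(\Gamma,p)$ is not a bunch, one of its nodes $p\alpha_j$ is joined to an outside node $m\alpha_{j'}$. Necessarily $m\ne p$, so $(j,j')$ determines $p$ as before. Thus $(\Gamma,p)$ is a bunch for at least $N$ such primes. For these,

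$$\|\Gamma,p\|\,|p\alpha_\Gamma|^t\le CP\,(t-1)!\,V_\mathcal S(t).$$

Apply Lemma 2.3 with $y=e^{-L_2}$. For $m>P$ we have $(m/p)^t\le e^{4k(m-p)/P}$ and $m-p\ge m/4$. Hence

$$\|\Gamma,m\|\,|m\alpha_\Gamma|^t\le e^{-L_2m/5}(t-1)!\,V_\mathcal S(t).$$

Together with (9), this gives both inequalities. If $V_\mathcal S=0$, then $\|\Gamma,m\|=0$ for all $m>P$. Interpolation at the distinct pairs $(\alpha_j,y_j)$ would then force $r_j=0$. ∎

## 4 Main result: Polynomial bound on the number of zeros

**Theorem 4.1.** *A function of the form (2) has at most $k^{10}$ real zeros. Consequently, $Z(N)\le CN^{20000}$.*

Our goal is to compare one derivative of $f$ with the quantity that controls truncation errors,

$$U(t,x)=\max\Big\{\max_{\mathcal C\not\subset\mathcal S}\|\mathcal C\|s_\mathcal C^{-t},\ \max_{P<m\le P+N}|E_m(t)|\Big\}.$$

**Lemma 4.2 (Non-cancellation).** *For every $x$ different from the centers, and all thresholds satisfying (6), some integer $t\in[k,2k]$ has $|F(t)|>e^{-k^2}U(t,x)$.*

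*Proof.* Let $V=\max(V_\mathcal A,V_\mathcal M,V_\mathcal S)$. By Section 3, $V>0$ and $U\le k^{3k}V$. It therefore suffices to find $t$ with $|F(t)|\ge e^{-k}V(t)$.

Suppose that $V_\mathcal A$ or $V_\mathcal S$ exceeds both other envelopes by a factor $e^B$ on $\nu^2$ consecutive integers. Then (T), (7), (8) and Lemmas 3.1–3.2 provide such a $t$. We call this situation *dominance*.

Set $\Delta=k/(8q)$. Since $\log V_\mathcal M$ has at most $N$ pieces, a single cluster attains $V_\mathcal M$ on some interval $[t_c-4\Delta,t_c+4\Delta]\subset[k,2k]$. If $\mathcal M$ is empty, take any such interval.

*Case 1: $V_\mathcal A\ge e^BV_\mathcal M$ somewhere in $|t-t_c|\le3\Delta$.* By convexity, this inequality holds on an interval of length $\Delta$. If $\mathcal A$ or $\mathcal S$ is empty, dominance follows.

Otherwise, choose a subinterval of length $\Delta/(2\nu)$ on which $\log V_\mathcal A$ and $\log((t-1)!V_\mathcal S)$ are affine. There the second differences of $\log(V_\mathcal A/V_\mathcal S)$ are at least $1/(2k)$. This sequence lies in $[-B,B]$ on at most two runs of integers, each of length at most $C\sqrt{kB}$. Dominance holds on one of the remaining runs.

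*Case 2: Case 1 fails, and $V_\mathcal S\ge e^{3B}V_\mathcal M$ at an integer in $|t-t_c|\le2\Delta$.* The function $\log((t-1)!V_\mathcal S/V_\mathcal M)$ is convex. Within distance $\sqrt k$ of that integer, $\log(t-1)!$ differs from its tangent by at most $1$. Thus $V_\mathcal S\ge e^{3B-1}V_\mathcal M$ on $\sqrt k$ consecutive integers, which gives dominance.

*Case 3: neither case holds.* Lemma 5.1 below gives $t$ with $|F(t)|\ge e^{-q^3}V_\mathcal M(t)\ge e^{-k}V(t)$. ∎

*Proof of Theorem 4.1.* Cut the line at the points $c_j+ls_j/20$, for integers $|l|\le60q^{1956}$. This leaves at most $k$ open intervals. On such an interval $I$, each neuron has either $b_j\ge3q^{1956}$ throughout or $|I|\le s_j/20$. One threshold $L_2$ therefore satisfies (6) on all of $I$, and $\mathcal S$ is constant there.

Let $K=k^3$. We construct an approximation $\Phi$ of $f$ on $I$:

- For a saturated neuron, keep its constant term and its first $K$ harmonics.
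- For any other neuron, keep $1/(c_j-z)$, and replace $\phi_{c_j,s_j}(z)-1/(c_j-z)$ by its Taylor polynomial of degree $K$ at the midpoint of $I$.

Write $\Phi_t=\Phi^{(t-1)}/(t-1)!$.

For $(c,s)\in D_\mathcal C$, the function $\phi_{c,s}(z)-1/(c-z)$ is holomorphic and bounded by $C/s_\mathcal C$ within distance $s_\mathcal C/2$ of the midpoint. By Cauchy's estimate, a nonsaturated cluster contributes at most $C2^{-K}8^t\|\mathcal C\|s_\mathcal C^{-t}$ to $|F(t)-\Phi_t|$.

The omitted harmonics contribute at most $\sum_{m>K}m^{t-1}|E_m|$. By Lemma 2.3 with exponents $P+1,\dots,P+N$, this is at most $2^{-K}U$. Hence

$$|F(t)-\Phi_t(x)|\le e^{-3k^2}U(t,x)\qquad(x\in I).$$

By Lemma 4.2, the sets

$$\Omega_t=\{x\in I:\ |\Phi_t(x)|>e^{-2k^2}U(t,x)\}$$

cover $I$. Moreover, $f^{(t-1)}$ has no zero in $\Omega_t$.

Membership in $\Omega_t$ is determined by the signs of $2N+2$ functions $\Phi_t\pm e^{-2k^2}E$, where $E$ is a constant or one of the $E_m$. After multiplication by $\prod_j(c_j-x)^t$, each is a sum of at most $NK+1$ exponentials with polynomial coefficients of degree at most $K+2kN$. By (F4), it vanishes identically or has at most $CNk^6$ zeros.

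Thus $I$ splits into at most $CN^2k^7$ intervals, each contained in some $\Omega_t$. By Rolle's theorem, $f$ has at most $2k$ zeros in each. Summing over $I$ and including all cut points gives at most $CN^2k^9\le k^{10}$ zeros. ∎

## 5 On the cancellation of intermediate neurons

Let $\mathcal W$ be the set of integers with $|t-t_c|\le2\Delta$.

**Lemma 5.1.** *Suppose that a cluster $\mathcal C_*$ attains $V_\mathcal M$ on $|t-t_c|\le4\Delta$, and that $V_\mathcal A,V_\mathcal S\le e^{3B}V_\mathcal M$ on $\mathcal W$. Then $|F(t)|\ge e^{-q^3}V_\mathcal M(t)$ for some $t\in\mathcal W$.*

Intermediate neurons have too many relevant poles and harmonics for (T) to be useful. Harmonics of slope $\alpha$ may be cancelled by neurons of slope $\alpha/d$, and poles by neurons of slope $d\alpha$. We normalize so that both effects carry the weight $d^{-1/2}$, and remove them by Möbius inversion. This resembles the use of mollifiers with the approximate functional equation of the zeta function.

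Replace $(c_j,s_j,r_j)$ by $(c_j/c_{\mathcal C_*},\,s_j/|c_{\mathcal C_*}|,\,r_j/\|\mathcal C_*\|)$. This multiplies $|F(t)|$ and all envelopes by the same factor. We may therefore assume $c_{\mathcal C_*}=\|\mathcal C_*\|=1$, so that $V_\mathcal M=1$ on $|t-t_c|\le4\Delta$.

Suppose, for a contradiction, that $|F|<e^{-q^3}$ on $\mathcal W$. A quantity is *negligible* if it is $O(e^{-q^3/C})$. This property survives multiplication by $k^{CN}$.

### 5.1 Slow saturated classes

Call a class *slow* if $|\alpha_\Gamma|\le2\pi L_2$, and *fast* otherwise. By (6), members of a slow class have $|c_j|\ge1+q^{-2}/2$.

List the slow classes as $\Gamma_1,\Gamma_2,\dots$ by increasing $|\alpha_\Gamma|$, and put $\lambda_i=t_c-2\Delta+i\Delta/q$. We prove by induction that

$$\|\Gamma_i,m\|\,e^{m|\alpha_{\Gamma_i}|}\le e^{-\sqrt k}\quad\text{if }m\le P\text{ and }m|\alpha_{\Gamma_i}|\ge\lambda_i.\tag{10}$$

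By (9) and $w^t/t!\le e^w$, any group satisfying (10) contributes negligibly to $R_\mathcal S(t)/(t-1)!$.

Write $\alpha=|\alpha_{\Gamma_i}|$, and suppose that an $m$ as in (10) exists. Delete from $R_\mathcal S$ the groups $(\Gamma_l,m')$ with $l<i$ and $m'|\alpha_{\Gamma_l}|\ge\lambda_{i-1}$. The remaining sum is at most $C\nu e^{3B}(t-1)!$ in modulus on $\mathcal W$.

By (F2), more than $q^3$ primes satisfy

$$\lambda_{i-1}+\frac\Delta{4q}\le p\alpha\le\lambda_{i-1}+\frac\Delta{2q}.$$

A remaining outside node joined to $(\Gamma_i,p)$ belongs to a class of larger slope, so its harmonic index is less than $p$. The reduced-fraction argument of Section 3 shows that $(\Gamma_i,p)$ is a bunch for all but $N^2$ of these primes. Applying (8) at $t=\lfloor p\alpha\rfloor$, with Stirling's formula, gives $\|\Gamma_i,p\|e^{p\alpha}\le e^{4B}$.

Finally, $y_je^\alpha\le e^{-\alpha/(4q^2)}$ and $(m-p)\alpha\ge\Delta/(2q)$. Lemma 2.3, applied to the nodes $y_je^\alpha$, gives (10).

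### 5.2 Two tests

Set

$$\tau=q^{996},\qquad T=q^{770},\qquad \varepsilon=q^{-110}.$$

For real $t_1$ with $|t_1-t_c|\le3\Delta/4$, define

$$\theta=\frac\tau{t_1},\qquad \psi(t)=\exp\Big(i\theta t-\frac{(t-t_1)^2}{2v^2}\Big),\qquad \Lambda(F)=\sum_{t\in\mathcal W}\psi(t)F(t).$$

The *harmonic test* uses $v=t_1/T$, and the *pole test* uses $v=T/\theta$. In both,

$$\sqrt k\le v\le q^{-226}t_1,\qquad v\theta\ge q^{226},\qquad k\theta^2\le q^{-8}.$$

Call $t_1$ *admissible* if, for every integer $1\le h\le q^{45}$:

- $|\log(h|\alpha_j|/t_1)|>\varepsilon$ for every $j$ in a fast class;
- $|\log(hs_j/\theta)|>\varepsilon$ for every active $j$ with $s_j\ge1/L_1$.

Let $\mathcal M_0$ be the union of the intermediate clusters with $c_\mathcal C>0$ and $|\log c_\mathcal C|\le q^5/k$.

**Lemma 5.2.** *If $t_1$ is admissible, then $\Lambda(F_{\mathcal M_0})$ is negligible in both tests.*

*Proof.* Let $\varphi(w)$ be the distance from $\theta+\arg w$ to $2\pi\mathbb Z$. Let $\chi(w)$ be the indicator of $|\log|w||\le q^{112}/k$. We claim that

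$$|\Lambda(w^t)|\le Ck\big(e^{-q^{110}}+\chi(w)e^{-v^2\varphi(w)^2/2}\big)\max_{t\in\mathcal W}|w|^t.\tag{11}$$

Indeed, $|\psi(t)|\le e^{-q^{450}/C}$ for $|t-t_1|\ge\Delta/8$. If $\chi(w)=0$, then at the other points $|w|^t$ is below its maximum by a factor $e^{-q^{110}}$. If $\chi(w)=1$, extend the sum to $\mathbb Z$ and use Poisson summation:

$$\sum_{t\in\mathbb Z}\psi(t)w^t=v\sqrt{2\pi}\sum_{l\in\mathbb Z}e^{t_1\zeta_l+v^2\zeta_l^2/2},\qquad \zeta_l=\log w+i\theta+2\pi il.\tag{12}$$

Since $v|\operatorname{Re}\zeta_l|\le1$, this proves (11).

The quantity $\Lambda(F)$ and the tails in Lemmas 3.1–3.2 are negligible. Three kinds of terms remain.

*Active bunches.* By (11), a bunch contributes negligibly unless its disc contains a $w$ with $\chi(w)=1$ and $\varphi(w)\le\varepsilon\theta/2$. In that event its poles satisfy $c_j=1+O(\theta)$ and $|\log(ns_j/\theta)|\le\varepsilon$. By (6), $s_j\ge1/L_1$ and $1\le n\le Cq^{40}$. Admissibility excludes this.

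*Saturated bunches.* Suppose first that $||w_J|-t_1|\ge\varepsilon t_1/2$. For $|t-t_1|\le\varepsilon t_1/8$, moving $\lfloor\varepsilon t_1/8\rfloor$ steps towards $|w_J|$ stays in $\mathcal W$ and multiplies $|w_J|^t/(t-1)!$ by at least $e^{\varepsilon^2k/C}$. For the other $t$, we have $|\psi(t)|\le e^{-q^{232}/C}$. Since $V_\mathcal S\le e^{3B}$, the bunch contributes negligibly. Every other bunch consists of slow groups by admissibility, and (10) applies.

*Intermediate clusters outside $\mathcal M_0$.* If $|\log|c_\mathcal C||>q^5/k$, then $\|\mathcal C\||c_\mathcal C|^{-t}\le e^{-q^4/8}$ for $|t-t_1|\le\Delta/8$, and $\psi$ is negligible elsewhere. Otherwise $c_\mathcal C<0$. Then (11) applies to every pole with $\varphi\ge1$, and we sum over the poles as in (7). ∎

### 5.3 A smoothed profile of the weights

On $\mathcal M_0$, put $u_j=\log\alpha_j$ and $u_\mathcal C=\log(2\pi/s_\mathcal C)$. For real $u$ and $t$, define

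$$G(u,t)=\sum_{j\in\mathcal M_0}r_j\alpha_j^{1/2}c_j^{-t}g(u_j-u),\qquad g(\omega)=e^{i\tau\omega-T^2\omega^2/2}.$$

For $|t-t_c|\le4\Delta$, a cluster contributes at most $k\exp(-T^2(u_\mathcal C-u)^2/4)$. We call it *near* $u$ if $|u_\mathcal C-u|\le q^2/T$. Clusters that are not near contribute negligibly.

We first bound $G$ from below. Write $u_*=u_{\mathcal C_*}$. For integers $0\le a,a'<N$, the value $G(u_*+a/T^2,t_c+a')$ equals, up to a factor of modulus between $1/2$ and $1$,

$$\sum_{j\in\mathcal M_0}r_j\alpha_j^{1/2}c_j^{-t_c}g(u_j-u_*)\,(\alpha_je^{-u_*})^a\,c_j^{-a'}.$$

Apply Lemma 2.2 twice with $\epsilon=k^{-5}$. The application in $a$ isolates the spacing component of $\mathcal C_*$, and the one in $a'$ isolates $\mathcal C_*$ itself. Choose the two multipliers $H$ to cancel $\alpha^{1/2}g$ and $c^{-t_c}$, and to insert powers of $\eta$ and $\xi$. This bounds every moment in (5) by $k^{CN}$ times the largest of these values of $|G|$. Since $\|\mathcal C_*\|=1$, one of them is at least $k^{-CN}$.

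Let $(u_0,t_0)$ maximize

$$|G(u,t)|\exp\big(-q^3(t-t_c)^2/\Delta^2\big)$$

over $u\in\mathbb R$ and $|t-t_c|\le\Delta$, and put $G_0=|G(u_0,t_0)|$. The preceding bounds imply that $G_0\ge e^{-q^2}$, that $|t_0-t_c|\le\Delta/2$, and that some cluster is near $u_0$. By maximality,

$$|G(u,t)|\le2G_0\qquad(u\in\mathbb R,\ |t-t_0|\le kq^{-5}).\tag{13}$$

From now on, $|t_1-t_0|\le2kq^{-12}$. By (F1),

$$G(u,t_1)=G(u,t_0)+O(q^{-6}G_0).\tag{14}$$

The next lemma lets us make small relative errors inside $G$, although its terms may cancel heavily.

**Lemma 5.3.** *Let $H(\omega,\kappa)=1+O(q^{-8})$ be holomorphic on $|T\omega|,|k\kappa|\le q^8$. Summing over the clusters near $u$,*

$$\sum_j r_j\alpha_j^{1/2}c_j^{-t_1}g(u_j-u)H(u_j-u,\log c_j)=G(u,t_1)+O(q^{-8}G_0).$$

*Proof.* Put $\omega_j=u_j-u$ and $\kappa_j=\log c_j$. Insert the factor $e^{\xi T\omega_j+\eta k\kappa_j}$ in the $j$-th term of $G(u,t_1)$. For real $\xi,\eta$, the resulting sum has modulus $e^{\xi^2/2}|G(u+\xi/T,t_1-k\eta)|$. By (13), this is at most $4G_0$ for $|\xi|\le1$ and $|\eta|\le q^{-5}/2$.

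Iterate (F1) on nested intervals. For $a,a'<N$, the sum with inserted factor $(T\omega_j)^a(k\kappa_j)^{a'}$ is then at most $4G_0(4q^2)^a(8q^7)^{a'}$ in modulus. Restricting it to near clusters changes it negligibly.

On these clusters, Lemma 2.1 replaces $H-1$ by a polynomial in $(T\omega,k\kappa)$ with coefficients $O(q^{-8}(2q^{-8})^{a+a'})$. Summing the geometric series proves the claim. ∎

### 5.4 Evaluation of the tests

For integers $\ell\ge1$, let $u(\ell)=\log(t_1/\ell)$ in the harmonic test and $u(\ell)=\log(2\pi\ell/\theta)$ in the pole test. Let $\sum'$ range over those $\ell$ for which some cluster is near $u(\ell)$. All of them satisfy $\ell\le\tau$.

**Lemma 5.4.** *If $t_1$ is admissible, then in either test the following sum is negligible:*

$$\sideset{}{'}\sum_\ell\ell^{-1/2}\big(G(u(\ell),t_1)+O(q^{-8}G_0)\big).\tag{15}$$

*Proof. Harmonic test.* With $\lambda=m\alpha$, the $m$-th harmonic in (3) is $r\alpha e^{-\lambda c}\lambda^{t-1}/(t-1)!$.

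Suppose that the cluster is not near $u(m)$. Then every $t$ is at distance at least $q^2v/8$ from $t_1$ or from $1+\operatorname{Re}(\lambda c)$. The Gaussian and Poisson tail bounds show that these terms are negligible in total. The bounds hold on $D_\mathcal C$, because there $|\lambda c|^t\le C(\operatorname{Re}\lambda c)^t$.

For a near cluster, extend the sum to all $t\ge1$, with negligible error. Write $\lambda=t_1e^\omega$ and $c=e^\kappa$. Appendix B shows that, on the bidisc of Lemma 5.3,

$$\sum_{t\ge1}\psi(t)\frac{e^{-\lambda}\lambda^{t-1}}{(t-1)!}=\psi(\lambda)\big(1+O(q^{-8})\big).\tag{16}$$

On that bidisc, up to factors $1+O(q^{-8})$,

$$\psi(\lambda)=e^{i\tau}g(\omega),\qquad e^{-\lambda(c-1)}=c^{-t_1},\qquad \alpha=\alpha^{1/2}(t_1/m)^{1/2}.$$

By Lemma 5.3, $\Lambda(F_{\mathcal M_0})$ is $e^{i\tau}t_1^{1/2}$ times (15), up to a negligible error.

*Pole test.* Consider a pole $z=c+ins$. If $n\le0$, or if the cluster is not near $u(n)$, then $v|\arg z-\theta|\ge q^2/C$. By (11), these poles are negligible in total.

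For the other poles, apply (12). Only the term $l=0$ is not negligible, and it equals

$$v\sqrt{2\pi}\,e^{-t_1\zeta+v^2\zeta^2/2},\qquad \zeta=\log z-i\theta.$$

Write $ns=\theta e^{-\omega}$ and $c=e^\kappa$. On the same bidisc, $\zeta=\kappa-i\theta\omega+O(\theta^2)$ and $v\zeta=-iT\omega+O(q^{-218})$. The term therefore equals

$$v\theta^{1/2}n^{-1/2}\alpha^{1/2}c^{-t_1}g(\omega)\big(1+O(q^{-8})\big).$$

By Lemma 5.3, $\Lambda(F_{\mathcal M_0})$ is $v\theta^{1/2}$ times (15), up to a negligible error.

Both prefactors have modulus at least $1$, so Lemma 5.2 finishes the proof. ∎

### 5.5 Selection of the primes

Put $m_0=t_0e^{-u_0}$ and $n_0=\tau/(2\pi m_0)$. Since a cluster is near $u_0$, (6) gives

$$2\pi L_1e^{q^{-2}/2}\le e^{u_0}\le2\pi L_2e^{-q^{-2}/2}.\tag{17}$$

Thus $\ell_0=\min(m_0,n_0)$ lies in $[q^{40}/C,\sqrt\tau]$. If $m_0\le n_0$, use the harmonic test and the upper signs below. Otherwise, use the pole test and the lower signs.

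Fix an integer $1\le a\le q^{12}$ and put $X=a\ell_0$. By (F2), the interval $[X,(1+q^{-12})X]$ contains at least $Xq^{-13}$ primes. For such a prime $p$, set $t_1=t_0(p/X)^{\pm1}$. Then $|t_1-t_0|\le2kq^{-12}$, and

$$u(\ell)=u_0\mp\log(a\ell/p).$$

**Lemma 5.5.** *For one of these primes, $t_1$ is admissible, and every $\ell\le pq^{12}/a$ occurring in (15) is divisible by $p$.*

*Proof. Admissibility.* If $X>q^{60}$, each of at most $q^{46}$ pairs $(j,h)$ excludes at most $1+C\varepsilon X$ primes. In total, at most $2Xq^{-14}$ are excluded.

Suppose that $X\le q^{60}$. For a fixed neuron, a violation places either $p/h$ or $ph$ within a factor $e^{\pm\varepsilon}$ of a fixed number. Which of the two occurs depends only on the test and on the type of the neuron. Since $\varepsilon Xq^{45}\le q^{-5}$, the violation determines that fraction or product.

For the fraction, (17) gives $h<p$, so $p$ is determined. The product is less than $q^{106}$, so it has at most two prime factors exceeding $q^{39}$. Hence at most $2N$ primes are excluded.

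*Divisibility.* We use a version of Vinogradov's lemma; compare [5]. Fix a cluster, and call $p$ affected if the cluster is near $u(\ell)$ for some $\ell\le pq^{12}/a$. There is a number $\gamma$, independent of $p$, such that in this case

$$|\gamma p-\ell|\le Cq^{14}\sqrt\tau/T\le q^{-250}=:\varepsilon'.$$

Suppose that more than $Xq^{-15}$ primes are affected. Two of them differ by some $1\le h\le2q^{15}$, so $h\gamma=r+\sigma$ with $r\in\mathbb Z$ and $|\sigma|\le2\varepsilon'$. For every affected prime, $\sigma p$ is within $h\varepsilon'$ of an integer.

If $|\sigma|X\ge1/4$, the number of integers in $[X,2X]$ with this property is at most

$$(|\sigma|X+2)\Big(\frac{2h\varepsilon'}{|\sigma|}+1\Big)\le36h\varepsilon'X<Xq^{-15},$$

a contradiction. Hence $|\sigma|X<1/4$, and $|h\ell-rp|\le h\varepsilon'+|\sigma|p<1$. It follows that $h\ell=rp$. Since $p>h$, we obtain $p\mid\ell$.

Each cluster therefore excludes at most $Xq^{-15}$ primes. Altogether, at most $3Xq^{-14}<Xq^{-13}$ primes are excluded. ∎

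### 5.6 Möbius inversion

Let $\mathcal D$ be the set of integers $1\le d\le q^{12}$ such that some cluster is near $u_0\mp\log d$. Then $1\in\mathcal D$ and $|\mathcal D|\le N$.

For each $a$, take the prime of Lemma 5.5 and multiply (15) by $(p/a)^{1/2}$. The terms with $\ell\le pq^{12}/a$ are exactly those with $\ell=pd/a$, where $d\in\mathcal D$ and $a\mid d$.

Among the larger indices, a given cluster is near $u(\ell)$ for at most $1+C\ell q^2/T$ values of $\ell$, all comparable. By (13), these contribute at most

$$CG_0\big(q^{-6}+q^2\tau^{3/4}/T\big)=O(q^{-6}G_0).$$

Summing over the clusters and using (14), we obtain, for every $a\le q^{12}$,

$$\sum_{d\in\mathcal D,\ a\mid d}d^{-1/2}G(u_0\mp\log d,t_0)=O(q^{-5}G_0).$$

Multiply by the Möbius function $\mu(a)$, and sum over the $a$ that divide some element of $\mathcal D$. By (F3), there are at most $Cq^4$ of them. On the left, only $d=1$ survives. Hence

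$$G_0=|G(u_0,t_0)|\le CG_0/q,$$

which is impossible for large $q$. This proves Lemma 5.1 and completes the proof of Theorem 4.1. ∎

## 6 Applications

### 6.1 Case study 1: decision regions

The restriction of a shallow network on $\mathbb R^d$ to a line is a shallow network with one input. Hence, for tanh or logistic neurons, the region $\{f\ge0\}$ meets every line in at most $Z(N)+1$ connected components. For $d=1$, this bounds the sum of its Betti numbers.

The derivative of a softplus network is a logistic network, so a nonzero softplus network has at most $Z(N)+1$ zeros.

The SiLU activation is the derivative of $\operatorname{softplus}(hy)$ in $h$ at $h=1$. A SiLU network $f$ is therefore a pointwise limit of softplus networks with $2N$ neurons. Each of $f+\eta$ and $f-\eta$ then has at most $Z(2N)+1$ sign changes. Given finitely many zeros of a nonzero $f$, each produces two such changes in total when $\eta>0$ is small. Thus $f$ has at most $Z(2N)+1$ zeros.

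### 6.2 Case study 2: depth separation with unbounded weights

**Corollary 6.1.** *For every $L\ge2$, there are a tanh network $g_L$ with $L$ hidden layers of two neurons, and $2^L+1$ points of $[-1,1]$, with the following property. Every network (1) with $N\le2^{L/20000}/C$ differs from $g_L$ by at least $1$ at $2^{L-2}$ or more of these points.*

*Proof.* We use the iteration device of [1, 17]. Choose $h(x)=A(\tanh(x+1)-\tanh(x-1))+A'$ with $h(0)=1$ and $h(\pm1)=-1$. It maps both halves of $[-1,1]$ monotonically onto $[-1,1]$. Its $L$-fold iterate $g_L$ therefore takes the values $\pm1$ alternately at $2^L+1$ points.

Form $2^{L-1}$ disjoint pairs of neighbouring points. A nonzero network of the stated size has at most $2^{L-2}$ zeros, so it has constant sign on at least $2^{L-2}$ pairs. Each such pair contains a point with error at least $1$. The zero network has error $1$ at every point. ∎

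### 6.3 Case study 3: identification from arbitrary samples

Sontag (2002) [16] showed that $2r+1$ generic experiments identify an analytic model with $r$ parameters. For networks (1), Theorem 4.1 removes the genericity assumption at polynomial cost. Two networks with $N$ neurons that agree at *any* $Z(2N)+1$ distinct points are the same function, because their difference has $2N$ neurons.

### 6.4 Case study 4: products of binomials

Let $Q_1\ne Q_2$ be products of $N$ nonzero real binomials of arbitrary degrees. The derivative of $\log|Q_1(e^x)/Q_2(e^x)|$ is constant or has the form (2) with at most $4N$ terms. In the constant case, $Q_1/Q_2$ is a monomial, possibly of negative degree. Otherwise, Theorem 4.1 and Rolle's theorem apply between the zeros of the factors. Negative arguments are treated in the same way.

Hence $Q_1-Q_2$ has polynomially many distinct real roots. This is the case of two products of binomials in Koiran's real $\tau$-conjecture [11]. The Wronskian bound of [12] is exponential in the number of factors.

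## 7 Discussion

The construction in [4] shows how a network can imitate a polynomial through large, cancelling weights. Theorem 4.1 limits what such cancellation can achieve: no choice of weights produces more than polynomially many zeros along a line. Since the argument estimates whole clusters, it needs no bound on individual weights and no separation between neurons.

Two questions remain open. First, the exponent is very large, and we know of no example with more than linearly many zeros. Second, in input dimension at least two, our result controls every line section but does not bound the Betti numbers of the whole decision region. That would require a corresponding estimate for systems of equations.

## Appendix A: Proofs of the matching lemmas

*Proof of Lemma 2.1.* Use Newton's interpolation formula. By Cauchy's formula, the divided difference of order $l$ is at most $r(3r/4)^{-l-1}$. The coefficient of $\xi^a$ in the corresponding Newton polynomial is at most $\binom la(r/4)^{l-a}$. Summing over $l\ge a$ gives $2(2/r)^a$. On a bidisc, interpolate in each variable in turn. ∎

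*Proof of Lemma 2.2.* Scale so that $w_0=1$. The polynomial

$$Q(w)=\prod_{i\notin J}\frac{w-w_i}{1+|w_i|}$$

has coefficients of total modulus at most $1$. On the $\epsilon$-neighbourhood of the nodes in $J$, we have $|Q|\ge(\epsilon/4)^n$.

Interpolate $H/Q$ at these nodes by a polynomial $Q_1$ of degree less than $|J|$. Cauchy's formula on the boundary of the neighbourhood bounds the divided difference of order $l$ by $n\epsilon^{-l}(4/\epsilon)^n$. The coefficients of $QQ_1$ therefore have total modulus at most $(C/\epsilon)^{2n}$. This polynomial has degree less than $n$, equals $H$ at the nodes in $J$, and vanishes at the others. Summing it against the $a_i$ proves the claim. ∎

*Proof of Lemma 2.3.* After merging or adding nodes, assume $y\ge y_1>\dots>y_N>0$. Solve $y_j^m=\sum_i\gamma_iy_j^{p_i}$ by Cramer's rule. Each $\gamma_i$ is, up to sign, a ratio $s_{\lambda'}/s_\lambda$ of Schur polynomials. Here $\lambda'\ge\lambda$ coordinatewise and $|\lambda'|-|\lambda|=m-p_i$.

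By the tableau formula, a Schur polynomial at decreasing positive arguments lies between its leading monomial and that monomial times its value at $(1,\dots,1)$. By Weyl's formula, the latter value is at most $m^{N^2}$ here. Hence $|\gamma_i|\le m^{N^2}y^{m-p_i}$. ∎

## Appendix B: Proof of estimate (16)

Let $\xi=(\lambda-t_1)/v$, so that $|\xi|\le2q^8$. For a standard Gaussian variable $Y$, we have $\psi(t)=\mathbb E\,e^{i\theta t+iY(t-t_1)/v}$. With $\varphi=\theta+Y/v$, the left side of (16) equals

$$e^{i\theta\lambda}\,\mathbb E\big[e^{iY\xi}h(Y)\big],\qquad h(Y)=\exp\big(i\varphi+\lambda(e^{i\varphi}-1-i\varphi)\big).$$

In the harmonic test, $v\theta=q^{226}$. For complex $|Y|\le2q^{226}$,

$$h(Y)=1+O(\theta+k\theta^2)=1+O(q^{-8}).$$

For real $Y$,

$$|h(Y)|\le e^{2|\operatorname{Im}\lambda||\varphi|}\le\exp\big(4q^8(q^{226}+|Y|)\big).$$

Thus the range $|Y|\ge q^{226}$ contributes $O(e^{-q^{452}/C})$ to the expectation.

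Move the remaining segment to the horizontal line through $i\xi$. The vertical sides obey the same bound. On the new segment,

$$e^{iY\xi-Y^2/2}=e^{-\xi^2/2}e^{-(Y-i\xi)^2/2},$$

and the last factor is positive. Since $|e^{-\xi^2/2}|\ge e^{-2q^{16}}$, the expectation is $e^{-\xi^2/2}(1+O(q^{-8}))$. This is (16). ∎
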